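\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sg}{\bar\sigma}
\newcommand{\tK}{\tilde K}
\newcommand{\tO}{\tilde O}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\nm}[1]{\|#1\|_{\max}}
\newcommand{\nr}[1]{\|#1\|_{\rm rms}}
\newcommand{\nrow}[1]{\|#1\|_{\rm row}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\title{Kernel Power \textit{k}-Means Is a Power Method:\\ Spectral Equivalence and the Limits of Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel power $k$-means is meant to avoid poor local minima by following a sequence of smoothed objectives. We determine what its iterates do. Consider any fixed number of clusters, any geometric schedule with ratio $\eta\le2$, and any kernel matrix whose centered features have nearly equal norms and a polynomially large effective dimension $D$. From random initial weights, the algorithm carries out $T\approx 2\log D/\log\eta$ steps of power iteration on a normalized kernel matrix, with almost uniform memberships, and then rounds the result in a single step. It is thus a spectral method whose diffusion time is set by the annealing rate. This connection, which needs no model for the data, answers a question of Paul, Chakraborty, Das and Xu. We deduce exact recovery of clusters of arbitrary shape for an explicit window of rates. We also show that slower annealing can be worse. For every $k\ge3$, on widely separated high-dimensional Gaussian mixtures with generic means, each of these schedules fails with probability tending to one, because a centroid is permanently captured by one observation.
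\end{abstract}

\section{Introduction}
Center-based clustering represents data $x_1,\dots,x_n$ by $k$ centroids $\Theta=\{\theta_1,\dots,\theta_k\}$. Kernel $k$-means places them in a Hilbert space, through a feature map $\phi$, and minimizes
\begin{equation}\label{obj}
f_{-\infty}(\Theta)=\sum_{i=1}^n\min_{j}\|\phi(x_i)-\theta_j\|^2 .
\end{equation}
Lloyd's algorithm often stops far from the optimum, and in high dimensions almost every partition can be a fixed point \citep{lederman}. Power $k$-means \citep{xu} replaces the minimum in \eqref{obj} by a power mean whose exponent $s$ is sent gradually to $-\infty$. \citet{paul} introduced the kernel version (KPK) and proved that its global minimizers are strongly consistent. That theorem does not say which partition the iteration finds. They left open how $s$ should be decreased, and whether the method has an explicit connection to spectral clustering.

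We give such a connection for the iterates themselves. The centroids first collapse onto the mean of the data. The collapsed state becomes unstable at $|s|\approx D/2$, where $D$ is the effective dimension, but the centroids do not leave it until $|s|\asymp D^2$. By then the smoothing has disappeared. In the meantime their tiny differences undergo power iteration, without orthogonalization. Our main result, Theorem~\ref{main}, proves this description. It has both positive and negative consequences. Enough power steps reveal clusters of any shape (Theorem~\ref{shapes}). Too many leave only one eigenvector, which cannot place three or more centroids (Theorems~\ref{slow} and~\ref{gmm}).

The closest earlier work is of three kinds. \citet{dhillon} relate the \emph{objective} \eqref{obj} to spectral clustering by a relaxation. Linear stability of the collapsed state was computed by \citet{rose} for deterministic annealing and by \citet{yu} for fuzzy $c$-means, which is power $k$-means at fixed $s$; our linearized map is the one in \citet{yu}. Later studies include \citet{bonnaire} and \citet{felix}. Such calculations locate the instability, whereas we follow the trajectory far past it. Finally, \citet{wu} show that randomly initialized EM for a symmetric two-component Gaussian mixture begins as a power iteration, and \citet{jin} construct mixtures on which EM fails for $k\ge3$. Neither treats annealing or general kernels.

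We also draw on ideas from elsewhere. Delayed loss of stability under a drifting parameter is classical \citep{neishtadt,baesens}, and linear growth followed by abrupt saturation appears in \citet{hairer}. Clustering by truncated power iteration is due to \citet{lin}, and \citet{becchetti} combine the signs from several random starts.

Section~\ref{sec:method} identifies the linear recursion inside KPK, and Section~\ref{sec:theory} proves the equivalence. Section~\ref{sec:results} derives the recovery and failure theorems. Section~\ref{sec:disc} discusses their scope.

\paragraph{Motivating Example}
Take three equally large standard Gaussian clusters in dimension $d\approx n^{1/3}$. Put their means at the corners of an equilateral triangle with side of order $\log n$, stretched by a factor $1+d^{-1/4}$ in a generic direction. Data are abundant and the clusters do not overlap. By Theorem~\ref{gmm}, the ratio $\eta=1.04$ classifies every point correctly with probability bounded away from zero. On the same data, the slower ratio $\eta=1+d^{-1/4}$ succeeds with probability tending to zero. If the triangle has a fixed generic shape, no ratio in $(1,2]$ succeeds.

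\subsection{Background}
\paragraph{Power means and MM}
For $s=-p<0$, put $M_s(a)=(k^{-1}\sum_ja_j^s)^{1/s}$. This is increasing in $s$, and $\min_ja_j\le M_s(a)\le k^{1/p}\min_ja_j$. Let $f_s$ be \eqref{obj} with $M_s$ in place of the minimum. Each KPK iteration is a majorization-minimization (MM) step for the current $f_s$, so it does not increase $f_s$ \citep{xu,paul}.

\paragraph{Notation}
We fix $k\ge2$ and an arbitrary $c\in(0,1)$, and let $n\to\infty$. The kernel matrix and $\eta\in(1,2]$ may depend on $n$. Positive constants $C,c'$ may change from line to line. We write $a\lesssim b$ or $a=\tO(b)$ if $|a|\le(\log n)^Cb$, and ``w.h.p.'' means with probability tending to one. Put
\[\delta=\exp(-\sqrt{\log n}),\]
which is smaller than every negative power of $\log n$ and larger than every negative power of $n$. For an $n\times k$ matrix $F$, let $F_j$ be its $j$th column, $\nm F=\max_{ij}|F_{ij}|$, and $\nr F^2=n^{-1}\sum_i\max_jF_{ij}^2$. The largest absolute row sum of a square matrix is $\nrow\cdot$. The centering matrices are $H=I_n-\one\one^\top/n$ and $\Pi=I_k-\one\one^\top/k$.

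\section{Kernel Power \textit{k}-Means as a Power Method}\label{sec:method}
Let $K$ be the kernel matrix. The centered features $y_i=\phi(x_i)-n^{-1}\sum_l\phi(x_l)$ have Gram matrix $\tK=HKH$. Algorithm~\ref{algo} is the algorithm of \citet{paul} in these coordinates. A common factor in the weights is immaterial, as is the scale of $K$. We run it indefinitely, and draw the first exponent from $[-\eta,-1]$ instead of fixing it at $-1$. This only serves to exclude a rare borderline case in Lemma~\ref{exit}.

\begin{algorithm}[ht]
\caption{KPK with a geometric schedule and random initial weights}\label{algo}
\begin{algorithmic}
\State Draw $U$ and all $w^{(0)}_{ij}$ independently and uniformly from $[0,1]$.
\For{$m=1,2,\dots$}
\State \textbf{Step 1}: Set $p_m=-s_m=\eta^{m-1+U}$ and $\theta_j^{(m)}=\sum_iw_{ij}^{(m-1)}y_i\big/\sum_iw_{ij}^{(m-1)}$.
\State \textbf{Step 2}: Compute $d_{ij}^{(m)}=\|y_i-\theta_j^{(m)}\|^2$ from $K$, and give point $i$ the label $\argmin_jd_{ij}^{(m)}$.
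\State \textbf{Step 3}: Set $u_{ij}^{(m)}=(d_{ij}^{(m)})^{-p_m}\big/\sum_l(d_{il}^{(m)})^{-p_m}$ and $w_{ij}^{(m)}=(ku_{ij}^{(m)})^{1+1/p_m}$.
\EndFor
\end{algorithmic}
\end{algorithm}

If $y_i$ coincides with some centroids, its membership $u_{i\cdot}$ is shared equally among them. Define
\[r_i=\|y_i\|^2,\qquad R=\operatorname{diag}(r_i),\qquad N=R^{-1/2}\tK R^{-1/2},\qquad P=R^{-1}\tK=R^{-1/2}NR^{1/2}.\]
Then $N$ has unit diagonal and $P\one=0$. Let $\lambda=\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of $N$, with unit eigenvectors $v_1,v_2,\dots$. The \emph{effective dimension} is $D=\operatorname{tr}(N)/\lambda=n/\lambda$.

Let $\bar W$ be the initial weight matrix with each column rescaled to have mean one. The \emph{power iterate} is
\[V^{(m)}=P^m\bar W,\]
and the \emph{spectral partition} at time $m$ gives point $i$ the label $\argmax_jV^{(m)}_{ij}$. The typical size of $V_{ij}^{(m)}$ is $\sigma_i(m)=\sqrt{(N^{2m})_{ii}}$. We put $\sg(m)=\max_i\sigma_i(m)$.

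To compare the two procedures, describe the centroids by
\[z_{ij}=2\langle y_i,\theta_j\rangle/r_i,\qquad q_j=\|\theta_j\|^2,\qquad \tilde z_{ij}=z_{ij}-q_j/r_i,\]
so that $d_{ij}=r_i(1-\tilde z_{ij})$. We have $z^{(1)}=(2/n)V^{(1)}$. Lemma~\ref{step} will show that $z^{(m+1)}\approx g_mPz^{(m)}\Pi$ while $p_mz^{(m)}$ is small, with $g_m=2(p_m+1)/n$. This suggests the definitions
\[\Gamma_m=\frac2n\prod_{t=1}^{m-1}g_t,\qquad \zeta_m=\Gamma_m\sg(m),\qquad a_m=p_m\zeta_m,\qquad T=\min\{m:a_m\ge1\}.\]
Here $\zeta_m$ is the predicted size of $z^{(m)}$, and $T$ is the predicted end of the linear regime. These quantities depend on $K$, $\eta$ and $U$, but not on the initial weights.

\section{Theoretical properties}\label{sec:theory}
The kernel matrix in this section is deterministic. We use the following conditions.
\begin{enumerate}
\item[A1.] $D\ge n^c$, and $K$ is scaled so that $\max_i|r_i-1|\le n^{-c}$.
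\item[A2.] $\nrow\tK\lesssim\lambda$.
\end{enumerate}
A1 says that no direction carries much of the variance and that the norms concentrate. It holds for every kernel with unit diagonal and absolute row sums at most $n^{1-2c}$, as for a Gaussian kernel with small enough bandwidth. It also holds for the linear kernel on the noisy data of Section~\ref{sec:results}. We assume A1 throughout. A2 is needed only to control every single point at time $T$.

We first record some properties of $\sg$. By Cauchy--Schwarz, $\sigma_i(m)^2\le\sigma_i(m-1)\sigma_i(m+1)$, so $\sg$ is log-convex with $\sg(0)=1$. Also $\sum_i\sigma_i(m)^2\ge\lambda^{2m}$ and $(N^{2m})_{ii}\le\lambda^{2m-1}N_{ii}$. Hence, for $m\ge1$ and $0\le t\le m$,
\begin{equation}\label{sigma}
\lambda^m\le\sqrt n\,\sg(m)\le\sqrt D\lambda^m,\qquad \sg(t)\sg(m-t)\le\sg(m),\qquad \lambda n^{-1/(2m)}\le\frac{\sg(m+1)}{\sg(m)}\le\lambda .
\end{equation}
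The $i$th row of $P^m$ has Euclidean norm $(1+o(1))\sigma_i(m)$, so
\begin{equation}\label{prop}
\nm{P^mF}\le2\sqrt n\,\sg(m)\nr F,\qquad \nr{P^mF}\le C\lambda^m\nr F .
\end{equation}

\begin{lem}\label{step}
(One step) Suppose $\nm z+\max_jq_j\le\zeta$ and $\max_{j,l}|q_j-q_l|\le\omega$. Let $p\ge1$, with $p\zeta$ below a small constant depending on $k$, and put $g=2(p+1)/n$. The weights for $s=-p$ are $w=1+(p+1)\tilde z\Pi+\Rem(\tilde z)$, where $\Rem$ acts on each row $\xi$ by a power series
\begin{equation}\label{series}
\Rem(\xi)=\sum_{|\alpha|\ge2}b_\alpha(p\xi)^\alpha,\qquad |b_\alpha|\le C^{|\alpha|}.
\end{equation}
Their column means are $\bar w_j=1+O(p\zeta)$, and the new centroids satisfy
\begin{equation}\label{update}
z_j'=\frac g{\bar w_j}P\Big\{\tilde z\Pi+\frac{\Rem(\tilde z)}{p+1}\Big\}_j=gP(z\Pi+\varrho)_j,
\end{equation}
with $\nm\varrho\le C(p\zeta^2+n^{-c}\omega)$ and $q_j'\le Cp\zeta\nr{z'}$.
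\end{lem}
\begin{proof}
We have $u_{ij}\propto(1-\tilde z_{ij})^{-p}$. So the $i$th row of $w$ is a holomorphic function of the $i$th row of $\tilde z$, bounded uniformly in $p$ on a polydisc of radius $c'/p$. At the origin its value is $1$ and its differential is $(p+1)\Pi$. Cauchy's estimates give \eqref{series}, whence $\nm{\Rem(\tilde z)}\le Cp^2\zeta^2$ and $w=1+O(p\zeta)$.

Since $\sum_iy_i=0$, the new centroid is $\theta_j'=n^{-1}\sum_i(w_{ij}/\bar w_j-1)y_i$. Its inner products with the $y_i$ give the first equality in \eqref{update}, and its inner product with itself gives the bound on $q_j'$. Because $P\one=0$, we may replace $\tilde z_{ij}$ in the linear term by $z_{ij}-q_j(1/r_i-1)$. After multiplication by $\Pi$, the last part is $O(n^{-c}\omega)$. This gives the bound on $\varrho$.
\end{proof}

\begin{lem}\label{exit}
(Delayed exit) For every $U$ we have $T\log\eta=2\log D+O(1)$, $a_1\le4(nD)^{-1/2}$, and
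\begin{equation}\label{valley}
a_t\le D^{-\min(t-1,\,T-1-t)/10}\qquad(1\le t<T).
\end{equation}
For each fixed $L$, $a_{t+1}/a_t=O(1/D)$ when $t\le L$, and $a_{t+1}/a_t\asymp D$ when $|t-T|\le L$. W.h.p.\ over $U$,
\begin{equation}\label{jump}
a_{T-1}\le\delta,\qquad a_T\ge1/\delta .
\end{equation}
\end{lem}
\begin{proof}
Put $h=\log\eta$. The bound on $a_1$ follows from $\sg(1)\le\sqrt\lambda$. The sequence $\log a_m$ is convex, because $g_m$ increases and $\sg$ is log-convex. If $mh\ge\log D$, then $m\ge c\log n$, and \eqref{sigma} gives
\begin{equation}\label{loga}
\log a_m=\sum_{t=1}^m\log(p_t/D)+O(m+\log n)=m\{mh/2-\log D+O(1)\}.
\end{equation}
With convexity and $a_1<1$, this shows $Th=2\log D+O(1)$.

By \eqref{sigma}, $a_{t+1}/a_t\le8p_t/D$ for all $t$, and $a_{t+1}/a_t\ge c'p_t/D$ for $t\ge T/2$. These bounds give the stated ratios. They also show that the ratio is at most $D^{-1/3}$ for $t\le T/5$ and at least $D^{1/3}$ for $t\ge4T/5$. Starting from $a_1,a_{T-1}<1$ and using convexity between these ranges, we obtain \eqref{valley}.

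For \eqref{jump}, consider a window $|mh-2\log D|\le C$ containing all possible values of $T-1$ and $T$. There the derivative of $\log a_m$ in $U$ lies in $[mh/2,mh]$, and consecutive values of $\log a_m$ differ by $\log D+O(1)$. So only a bounded number of indices $m$ in the window can satisfy $|\log a_m|\le\sqrt{\log n}$ for some $U$. Each does so with probability $O(\sqrt{\log n}/\log D)=o(1)$.
\end{proof}

\begin{thm}\label{main}
(Spectral equivalence) Under A1, $T=(2\log D+O(1))/\log\eta$, and w.h.p.\ the following hold. For $1\le m<T$, all memberships satisfy $u_{ij}^{(m)}=1/k+\tO(\delta)$. For $1\le m\le T$,
\begin{equation}\label{equiv}
d_{ij}^{(m)}/r_i=o_i^{(m)}-\Gamma_m\big\{V_{ij}^{(m)}+\Err_{ij}^{(m)}\big\},
\end{equation}
where $o_i^{(m)}$ does not depend on $j$, and
\[\nm{\Err^{(m)}}\lesssim\delta\,\sg(m)\quad(m<T),\qquad \nr{\Err^{(T)}}\lesssim\delta\,\sg(T).\]
If A2 also holds, then
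\begin{equation}\label{sup}
\nm{\Err^{(T)}}\lesssim\delta\,\sg(T).
\end{equation}
\end{thm}

The theorem needs no eigengap, and it is uniform in $\eta$ although $T$ may be arbitrarily large. The reason is the middle inequality in \eqref{sigma}: an error can gain at most a factor $\sqrt n$ on the power iterate, however long it is propagated.

\begin{proof}
Fix $U$ satisfying \eqref{jump}. By \eqref{valley} there is a constant $L\ge3$ with $\sum_{L\le t\le T-L}a_t\le n^{-10}$. Call $t$ \emph{early} if $t\le L$, \emph{late} if $T-L\le t\le T$, and \emph{intermediate} otherwise.

\emph{The initial weights.} Let $\Xi=2W^{(0)}-1$, with column means $\bar\xi_j$, so that $V_j^{(m)}=P^m\Xi_j/(1+\bar\xi_j)$. By Hoeffding's inequality, w.h.p.\ $\bar\xi_j=\tO(n^{-1/2})$ and, for all early and late $m$,
\begin{equation}\label{seed}
\nm{P^m\Xi}\le\sg(m)\log n,\qquad \nm{V^{(m)}-P^m\Xi}\lesssim n^{-1/2}\sg(m).
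\end{equation}
For intermediate $m$ we use only $\nm{V^{(m)}}\le C\sqrt n\,\sg(m)$, from \eqref{prop}. Next, $q_j^{(1)}=\Xi_j^\top\tK\Xi_j/\{n(1+\bar\xi_j)\}^2$. The quadratic form has mean $\operatorname{tr}(\tK)/3$ and variance at most $C\|\tK\|_F^2\le Cn\sg(1)^2$. As $\sg(1)\ge1$, Chebyshev's inequality gives w.h.p.
\begin{equation}\label{q1}
q_j^{(1)}\le C\zeta_1,\qquad |q_j^{(1)}-q_l^{(1)}|\lesssim n^{-1/2}\zeta_1 .
\end{equation}

\emph{Times before $T$.} Let $\kappa_t=n$ for intermediate $t$ and $\kappa_t=\log^2n$ otherwise. Put $\bar a_t=\kappa_ta_t$ and $\bar a_0=n^{-1/2-c}$, so that $\bar a_t\lesssim\delta$ for all $t<T$. We prove by induction that $\nm{z^{(t)}}\le\kappa_t\zeta_t$ for $t<T$. This holds for $t=1$.

Suppose it holds for all $t<m$, where $2\le m\le T$. Lemma~\ref{step} applies successively at these times. It gives $q_j^{(t)}\le C\bar a_{t-1}\kappa_t\zeta_t$ for $t\ge2$ and, using \eqref{q1} when $t=1$,
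\[\nm{\varrho^{(t)}}\lesssim\kappa_t(\bar a_t+\bar a_{t-1})\zeta_t .\]
Iterating \eqref{update}, we find
\begin{equation}\label{duhamel}
z^{(m)}/\Gamma_m=V^{(m)}\Pi+\sum_{t=1}^{m-1}\Gamma_t^{-1}P^{m-t}\varrho^{(t)}\Pi^{m-1-t}.
\end{equation}
By \eqref{prop}, the $t$th summand has maximum norm
\[\lesssim\sqrt n\,\sg(m-t)\sg(t)\,\kappa_t(\bar a_t+\bar a_{t-1}).\]
We bound the summands with $t\le T-2$ in three groups.
\begin{itemize}
\item For early $t$, we have $\bar a_t+\bar a_{t-1}\lesssim n^{-1/2-c/2}$. By \eqref{sigma}, these terms contribute $\tO(n^{-c/2}\sg(m))$.
\item By \eqref{sigma} and the choice of $L$, the intermediate terms together contribute at most $\sg(m)/n$.
\item For late $t\le T-2$, Lemma~\ref{exit} gives $\bar a_t+\bar a_{t-1}\lesssim\delta/D$. Since $t\ge c\log n$ and $m-t\le L$, \eqref{sigma} gives $\sqrt n\,\sg(m-t)\sg(t)\le\sqrt D\lambda^{m-t}\sg(t)\le C\sqrt D\,\sg(m)$. These terms contribute $\tO(D^{-1/2}\sg(m))$.
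\end{itemize}
For $m<T$ this covers every summand and closes the induction. To pass from $z^{(m)}$ to \eqref{equiv}, note that $V^{(m)}\Pi-V^{(m)}$ is constant in each row. Also $q_j^{(m)}\lesssim\delta\zeta_m$ for $m\ge2$, while for $m=1$ we use the second bound in \eqref{q1}. The claim on memberships follows from $w^{(m)}=1+O(\bar a_m)$.

\emph{Time $T$.} Apply the first form of \eqref{update} at time $T-1$. The three bounds above show that
\[g_{T-1}Pz^{(T-1)}\Pi=\Gamma_TV^{(T)}\Pi+\tO(\delta\zeta_T)\]
entrywise. We have $g_{T-1}\lambda\zeta_{T-1}\le C\zeta_T$ by \eqref{sigma}, and $q^{(T-1)}_j\lesssim\delta\zeta_{T-1}/D$. So, by \eqref{sigma} and \eqref{prop}, the same estimate holds with $\tilde z^{(T-1)}$ in place of $z^{(T-1)}$. Also $\bar w_j=1+\tO(\delta)$. Therefore $\|z^{(T)}-\Gamma_TV^{(T)}\Pi\|\lesssim\delta\zeta_T$ in whichever of our two norms satisfies
\begin{equation}\label{star}
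\|P\,\Rem(\tilde z^{(T-1)})\|\lesssim\lambda a_{T-1}^2 .
\end{equation}
Since $\nm{\Rem(\tilde z^{(T-1)})}\lesssim a_{T-1}^2$, this always holds for $\nr\cdot$, and under A2 it holds for $\nm\cdot$. Finally, Lemma~\ref{step} gives $q_j^{(T)}\lesssim\delta\zeta_T$.
\end{proof}

At time $T$ the memberships become hard. Say that point $i$ is \emph{committed} to $j$ if $u_{il}\le n^{-3}$ for all $l\ne j$. The centroids lie in the convex hull of the $y_i$, so $d_{il}\le5$ and
\begin{equation}\label{hard}
u_{il}\le(d_{ij}/d_{il})^p\le\exp\{-p(d_{il}-d_{ij})/5\}\qquad\text{whenever }d_{il}\ge d_{ij}.
\end{equation}
By \eqref{jump} and \eqref{equiv}, point $i$ is therefore committed to $j$ at time $T$ if
\begin{equation}\label{commit}
V_{ij}^{(T)}-\max_{l\ne j}V_{il}^{(T)}\ge\delta^{1/3}\sg(T)\qquad\text{and}\qquad\max_l|\Err^{(T)}_{il}|\le\delta^{1/2}\sg(T).
\end{equation}
The next result, proved in the appendix, describes the rest of the run. The \emph{cost} of a partition is its within-cluster sum of squares in feature space. The costs of any two partitions differ by $O(\lambda)$.

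\begin{thm}\label{after}
(After the exit) Assume A1, and that $\sg(T)\lesssim\sigma_i(T)$ for all but $o(n)$ indices $i$. Let $S_1,\dots,S_k$ be the spectral partition at time $T$. W.h.p.\ the labels of KPK at time $T$ agree with it on all but $o(n)$ points. Moreover, w.h.p., if $\min_j|S_j|\ge cn$ then for all $m>T$:
\begin{enumerate}
\item[(a)] the cost of the KPK partition is at most the cost of $S_1,\dots,S_k$ plus $o(\lambda)$;
\item[(b)] if $K=I+E$ with $\nrow E\to0$, the two partitions still agree on all but $o(n)$ points.
\end{enumerate}
\end{thm}

\section{Results on performance}\label{sec:results}
Power iteration discounts the $l$th eigenvector by $(\lambda_l/\lambda_1)^T$. To find $k$ clusters, $T$ should be large enough to remove $v_k,v_{k+1},\dots$ and small enough to keep $v_2,\dots,v_{k-1}$. We first treat a setting where both are possible.

\paragraph{Clusters of arbitrary shape}
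Let $K$ have nonnegative entries, unit diagonal, and all row sums equal to $\Lambda\le n^{1-c}$. One example is $K=I+\rho A_0$ with $0<\rho\le1$, where $A_0$ is any symmetric affinity matrix normalized to be doubly stochastic with zero diagonal \citep{landa}. Let $1=\alpha_1\ge\alpha_2\ge\dots\ge0$ be the eigenvalues of $A=K/\Lambda$. Fix $J\ge2$, and let the true clusters $C_1,\dots,C_J$ satisfy $|C_a|/n\to\pi_a>0$. Their leakage and spectral gap are
\[\ell=\max_a\max_{i\in C_a}\sum_{l\notin C_a}A_{il},\qquad\gamma=1-\alpha_{J+1}.\]
For independent standard Gaussians $Z_{aj}$, put $\tilde Z_{aj}=Z_{aj}/\sqrt{\pi_a}-\sum_b\sqrt{\pi_b}Z_{bj}$. Let $\tau(\pi)$ be the probability that $a\mapsto\argmax_{j\le J}\tilde Z_{aj}$ is a bijection. It is positive, because the matrix with entries $\one\{a=j\}-\pi_j$ lies in the support of $\tilde Z$.

\begin{thm}\label{shapes}
(Exact recovery) Suppose that $\ell\log n=o(\log\eta)$ and $\log\eta\le c\gamma$.
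\begin{enumerate}
\item[(a)] If $k=J$, then with probability at least $\tau(\pi)-o(1)$ the KPK partition is exactly $C_1,\dots,C_J$ for all $m\ge T$.
\item[(b)] If $k=2$, then w.h.p.\ the KPK partition is the same for all $m\ge T$ and consists of two nonempty unions of true clusters. For fixed $M$, the common refinement of $M$ independent runs is exactly $C_1,\dots,C_J$ with probability at least $1-J^22^{-M}-o(1)$.
\end{enumerate}
\end{thm}

Thus $O(\log J)$ runs with two centroids recover every label. For comparison, when $K=I+\rho A_0$ with $\rho<1/3$, every partition into nonempty parts is a fixed point of Lloyd's algorithm; see the remark after \eqref{diag}.

\begin{proof}
Here $r_i=r=1-\Lambda/n$ and $P^T=(\Lambda/r)^T(A^T-\one\one^\top/n)$, where the superscript $T$ is a power. We have $\|A\one_{C_a}-\one_{C_a}\|_\infty\le\ell\to0$, so $\alpha_2\to1$ and $\lambda\sim\Lambda$. Thus A1 (with $c/2$) and A2 hold. The conditions on $\eta$ give $T\ell\to0$ and $\alpha_{J+1}^T\le n^{-2+o(1)}$. Since $A$ is stochastic, $\|A^T\one_{C_a}-\one_{C_a}\|_\infty\le T\ell\to0$.

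Let $Q$ project onto the span of the $\one_{C_a}$, and $Q'$ onto the top $J$ eigenvectors of $A$. Each $\one_{C_a}$ is within $o(\sqrt n)$ of $A^TQ'\one_{C_a}$, which lies in the range of $Q'$. The ranks are equal, so $\|Q-Q'\|_F\to0$. Hence for every $x\in\Real^n$ there is an $x^\flat$, constant on clusters, with $Q'x^\flat=Q'x$ and $\|x^\flat-Qx\|\le2\|(Q'-Q)x\|$. It follows that
\[\|A^Tx-x^\flat\|_\infty\le o(\|x^\flat\|_\infty)+n^{-3/2}\|x\|,\qquad\|x^\flat\|_\infty\le Cn^{-1/2}\|x^\flat\|.\]
Taking unit vectors $x$ gives $\sg(T)\le C(\Lambda/r)^T/\sqrt n$. Now take $x=\Xi_j$, for which $\mathbb E\|(Q'-Q)x\|^2\to0$. By \eqref{seed}, uniformly over $i\in C_a$,
\begin{equation}\label{clt}
\sqrt{3n}\,(r/\Lambda)^TV_{ij}^{(T)}=\sqrt{3n}\Big(\frac1{|C_a|}\sum_{l\in C_a}\Xi_{lj}-\bar\xi_j\Big)+o_P(1).
\end{equation}
The right side converges in law to $\tilde Z_{aj}$, jointly in $a$ and $j$. The rows of $\tilde Z$ have no ties almost surely. By \eqref{sup} and \eqref{commit}, w.h.p.\ each cluster is wholly committed to one label at time $T$, and these labels converge in law to $\argmax_j\tilde Z_{aj}$.

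Suppose that at some time $m\ge T$ all points are committed according to a partition $S_1,\dots,S_k$ into nonempty unions of clusters. Expanding the distances in terms of $K$ gives
\[d_{ij}^{(m+1)}=1-\frac\Lambda{|S_j|}\big\{2\cdot\one\{i\in S_j\}-1+o(1)\big\}.\]
Every point prefers its own centroid by at least $\Lambda/n\sim1/D$. Since $p_m\ge c'D^2$, \eqref{hard} shows that it stays committed. This proves (a).

For $k=2$, put $Y_a=\tilde Z_{a1}-\tilde Z_{a2}$. Both labels occur, because $\sum_a\pi_aY_a=0$. For $a\ne b$ we have $\operatorname{Cov}(Y_a,Y_b)=-2$, so the two signs differ with probability greater than $1/2$. A union bound over pairs proves (b).
\end{proof}

\paragraph{Slow annealing}
If the top eigenvalue is simple, slow annealing leaves the centroids on a line. The two outer ones take all the points. One might hope that the others move to useful positions later. The next theorem shows that at least one of them never does.

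\begin{thm}\label{slow}
(Loss of a centroid) Let $k\ge3$. Assume A1, and that \eqref{sup} holds w.h.p., as it does under A2. Write $v=v_1$ and suppose that
\begin{enumerate}
\item[(i)] $|N_{il}|\le1/4$ for $i\ne l$;
\item[(ii)] $1\lesssim\sqrt n|v(i)|\lesssim1$ for all $i$, and among the entries of $\sqrt n\,v$ of each sign, the two closest to zero differ by at least $(\log n)^{-C}$;
\item[(iii)] $\sum_{l\ge2}(\lambda_l/\lambda)^{2T}v_l(i)^2\le\delta^2/n$ for all $i$.
\end{enumerate}
Then w.h.p.\ the KPK partition at time $T$ has only two nonempty parts, given by the sign of $v$, and some observation forms a cluster by itself for all $m>T$.
\end{thm}

Only (iii) involves the schedule. By Lemma~\ref{exit}, it holds whenever $\log\eta\le c(1-\lambda_2/\lambda_1)$.

\begin{proof}
By (ii) and (iii), $\sg(T)\lesssim\lambda^T/\sqrt n$. By (iii), \eqref{seed} and Hoeffding's inequality, w.h.p.
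\[V_{ij}^{(T)}=\lambda^T\{v(i)G_j+\tO(\delta/\sqrt n)\},\qquad G_j=\langle R^{1/2}v,\Xi_j\rangle .\]
The $G_j$ are independent and log-concave, with variance $1/3+o(1)$. A log-concave density on the line is bounded by the reciprocal of its standard deviation \citep{lovasz}. So w.h.p.\ the $G_j$ are at most $\log n$ in size and at least $1/\log n$ apart. Relabel so that $G_1$ is the largest and $G_2$ the smallest. By \eqref{commit}, point $i$ is committed to label $1$ or $2$ according to the sign of $v(i)$.

Consider centroid $3$. Put $a_*=p_T\Gamma_T\lambda^T/\sqrt n$, so that $1/\delta\lesssim a_*$. Lemma~\ref{exit} gives $\zeta_T=a_T/p_T=O(\delta/D)$, and hence $d^{(T)}_{ij}/r_i=1+\tO(\delta)$. By \eqref{equiv},
\[\log u_{i3}^{(T)}=-p_T\log\frac{d^{(T)}_{i3}}{\min_jd^{(T)}_{ij}}+O(1)=-a_*\{\psi_i+\tO(\delta)\},\]
where $\psi_i=\sqrt n\,v(i)(G_1-G_3)$ if $v(i)>0$, and $\psi_i=\sqrt n|v(i)|(G_3-G_2)$ if $v(i)<0$.

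By (ii), among the points of each sign the smallest $\psi_i$ is separated from the next by $(\log n)^{-C}$. For each ordering of the $G_j$, the difference between the two minima is a linear form in the $G_j$ with standard deviation at least $(\log n)^{-C}$. By the density bound, w.h.p.\ $\psi$ has a unique minimizer $i_*$, separated from all other values by $(\log n)^{-C}$ for a larger $C$. Thus $w_{i3}^{(T)}\le n^{-3}w_{i_*3}^{(T)}$ for $i\ne i_*$, and $\|\theta_3^{(T+1)}-y_{i_*}\|=O(n^{-2})$.

Now suppose that at time $m>T$ the centroid $\theta_j$ nearest to $y_{i_*}$ is within $1/100$ of it. Some centroid had total membership at least $n/k$ at time $m-1$. Its weights were at most $k^2$ and summed to at least $n$, so its squared norm is $O(\lambda/n)=o(1)$. Hence $\min_ld_{il}\le1+o(1)$ for every $i$. On the other hand, (i) gives $\|y_i-y_{i_*}\|^2\ge3/2-o(1)$ for $i\ne i_*$, and so $d_{ij}\ge1.4$. No other point takes label $j$, and $u_{ij}\le(3/4)^{p_m}$ for $i\ne i_*$, while $u_{i_*j}\ge1/k$. The updated $\theta_j$ is within $Cn(3/4)^{p_m}=o(1)$ of $y_{i_*}$. Induction completes the proof.
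\end{proof}

\paragraph{Gaussian mixtures}
These hypotheses hold in a standard model. Let $x_i=\Delta\mu_{a(i)}+\varepsilon_i$, with independent $\varepsilon_i\sim\mathcal N(0,I_d)$ and $n/k$ points in each class $a$. Assume
\[n^c\le d\le n^{1/3},\qquad\log n\le\Delta\le(\log n)^{1/c},\qquad\textstyle\sum_a\mu_a=0 .\]
Suppose that $\Sigma=k^{-1}\sum_a\mu_a\mu_a^\top$ has leading eigenvalues $1/c\ge\beta_1\ge\dots\ge\beta_{k-1}\ge c$, with $1-\beta_2/\beta_1\ge d^{-1/4}$. Suppose also that its top unit eigenvector $e$ satisfies $|\langle\mu_a,e\rangle|\ge c$ for all $a$. We use the linear kernel, so that KPK is the power $k$-means algorithm of \citet{xu}.

\begin{thm}\label{gmm}
(Slower is worse) Let $k\ge3$.
\begin{enumerate}
\item[(a)] If $\log\eta\le(1-\beta_2/\beta_1)/c$, then w.h.p.\ one cluster is a singleton for all $m>T$. In particular, at least $n/k-1$ points are misclassified.
\item[(b)] If $(1-\beta_{k-1}/\beta_1)\log n=o(\log\eta)$, then with probability at least $\tau(1/k,\dots,1/k)-o(1)$ all points are classified correctly for all $m\ge T$.
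\end{enumerate}
\end{thm}

The proof is in the appendix. Almost every fixed centered configuration $\mu_1,\dots,\mu_k\in\Real^{k-1}$ satisfies our assumptions for some $c$ with $1-\beta_2/\beta_1\ge c$. For such means, part (a) applies to \emph{every} $\eta\in(1,2]$. For means close to a regular simplex both parts apply, to different rates, as in the motivating example.

\section{Discussion}\label{sec:disc}
When the effective dimension is large, KPK gains its information from the spectrum of the kernel. The trajectory stays near the collapsed state long after that state has stopped being a local minimum, so it does not track the minimizers whose consistency \citet{paul} proved. The annealing rate should be chosen like a diffusion time, between the scales set by two eigengaps. When those scales are not separated, there may be no good rate.

The results have limits. They concern exact arithmetic. By \eqref{loga}, the differences between centroids shrink by a factor $\exp\{-(1+o(1))\log^2D/(2\log\eta)\}$, which can fall below machine precision. An implementation that does not store these differences on their own scale is then affected by rounding. A1 also excludes data in which a few directions carry a constant share of the variance, so our negative results do not conflict with good performance on tight clusters. We have treated only geometric schedules and random initial weights. For $k\ge4$ we prove that one centroid is lost, and leave open whether all $k-2$ inner centroids are.

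\appendix
\section{Proofs from Section 3}
\subsection{Theorem \ref{after}}
\begin{proof}
For $j\ne l$, the variable $(P^T\Xi)_{ij}-(P^T\Xi)_{il}$ is log-concave with standard deviation at least $\sigma_i(T)/2$. Its density is therefore at most $2/\sigma_i(T)$. By \eqref{seed} and Markov's inequality, w.h.p.\ all but $o(n)$ points satisfy the first condition in \eqref{commit} for their spectral label. By Theorem~\ref{main}, all but $\tO(\delta n)$ satisfy the second. So all but $o(n)$ points are committed to their spectral label at time $T$.

Assume now that $|S_j|\ge cn$ for all $j$, and rescale the weights to $w_{ij}=u_{ij}^{1+1/p}\in[0,1]$.

(a) We have $\|w_j^{(T)}-\one_{S_j}\|^2=o(n)$. Thus $\theta_j^{(T+1)}$ is at squared distance $o(\lambda/n)$ from the mean of $S_j$, and $f_{-\infty}(\Theta^{(T+1)})$ is at most the cost of $S_1,\dots,S_k$ plus $o(\lambda)$. For $m>T$, the descent property and monotonicity in $s$ give
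\[f_{-\infty}(\Theta^{(m)})\le f_{s_m}(\Theta^{(m)})\le f_{s_{T+1}}(\Theta^{(T+1)})\le f_{-\infty}(\Theta^{(T+1)})+5n(k^{1/p_T}-1).\]
The last term is $O(n/D^2)=o(\lambda)$, and the left side bounds the cost of the partition at time $m$.

(b) With $n_j=\sum_iw_{ij}$, the distances to the next centroids are
\begin{equation}\label{diag}
d_{ij}=1+E_{ii}-\frac1{n_j}\Big\{2w_{ij}+2(Ew_j)_i-\frac{w_j^\top(I+E)w_j}{n_j}\Big\}.
\end{equation}
Suppose the points committed to their spectral label at time $T$ are still committed. Whatever the weights of the other points, $\|w_j\|^2/n_j=1-o(1)$, so the braces equal $2w_{ij}-1+o(1)$. Each committed point then prefers its own centroid by at least $1/n$. Here $D\ge n/2$, so $p_m\ge c'n^2$, and \eqref{hard} continues the induction.
\end{proof}

For hard weights and $\nrow E<1/3$, the braces in \eqref{diag} are positive exactly when $w_{ij}=1$. So every partition into nonempty parts is then a fixed point of Lloyd's algorithm. This is the mechanism studied by \citet{lederman}.

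\section{Proofs from Section 4}
\subsection{Theorem \ref{gmm}}
\begin{proof}
Write $\tilde x_i=x_i-\bar x$ and scale so that $y_i=\tilde x_i/\sqrt d$. Let $\parallel$ and $\perp$ denote components in the span of the means and in its orthogonal complement. The matrices $X_\parallel$ and $X_\perp$, with rows $\tilde x_i^\parallel$ and $\tilde x_i^\perp$, are independent. All estimates below hold w.h.p.

\emph{Step 1: the spectrum.} Gaussian tail bounds give $\|\tilde x_i^\parallel\|\lesssim1$, $|N_{il}|\lesssim d^{-1/2}$ for $i\ne l$, and
\[r_i=\|\varepsilon_i^\perp\|^2/d+\tO(1/d)=1+\tO(d^{-1/2}).\]
Let $B=n^{-1}\sum_i\tilde x_i\tilde x_i^\top/r_i$, with eigenvalues $\nu_l$ and unit eigenvectors $e_l$. The nonzero eigenvalues of $N$ are $\lambda_l=n\nu_l/d$, and $\sqrt n\,v_l(i)=\langle\tilde x_i,e_l\rangle/\sqrt{r_i\nu_l}$. The sample covariance differs from $\Delta^2\Sigma+I$ by $\tO(\sqrt{d/n})$ in operator norm, and $\sqrt{d/n}\le1/d$. Hence
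\begin{equation}\label{B}
\|B-\Delta^2\Sigma-I\|\lesssim d^{-1/2}.
\end{equation}
So $D\asymp d/\Delta^2$, and A1 holds with $c/3$. Also $\lambda_k/\lambda=O(\Delta^{-2})$. Since $T\ge c'\log n$, the ratio $(\lambda_k/\lambda)^{T/2}$ is smaller than every negative power of $n$.

The off-diagonal block of $B$ obeys a better bound. Using $1/r_i=2-\|\varepsilon_i^\perp\|^2/d+\tO(1/d)$, $\|X_\perp\|\le2\sqrt n$ and $\|\bar x^\perp\|\lesssim1/d$, we get
\[B_{\perp\parallel}=\frac1n\sum_i\Big(2-\frac{\|\varepsilon_i^\perp\|^2}d\Big)\varepsilon_i^\perp(\tilde x_i^\parallel)^\top+\tO(1/d).\]
Given $X_\parallel$, the summands are independent and centered, and their average has expected squared Frobenius norm $\tO(d/n)$. So $\|B_{\perp\parallel}\|\lesssim1/d$. For $l<k$, the equation $(\nu_l-B_{\perp\perp})e_l^\perp=B_{\perp\parallel}e_l^\parallel$ gives $\|e_l^\perp\|\lesssim1/d$. Therefore, uniformly in $i$,
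\begin{equation}\label{vec}
\sqrt{n\nu_l}\,v_l(i)=\langle\tilde x_i^\parallel,e_l^\parallel\rangle+\tO(d^{-1/2})\qquad(l<k).
\end{equation}

\emph{Step 2: the entrywise bound \eqref{sup}.} A2 need not hold here, so we verify \eqref{star} in the maximum norm. Abbreviate $a=a_{T-1}$ and $\zeta=\zeta_{T-1}$, and consider \eqref{duhamel} with $m=T-1$, multiplied by $\Gamma_{T-1}$. The intermediate and late terms have rms norm $\tO(\zeta/D)$; for the late terms use the second bound in \eqref{prop}. The leading term and the early terms contain a power of $P$ of order at least $T/2$. Up to an error $\zeta/n$, their columns therefore lie in the span of the $R^{-1/2}v_l$ with $l<k$. By \eqref{vec} and $q_j^{(T-1)}\lesssim\zeta/D$,
\[\tilde z^{(T-1)}=X_\parallel\Omega+F,\qquad\|\Omega\|\lesssim\zeta,\qquad\nr F\lesssim\zeta d^{-1/2},\]
for some $(k-1)\times k$ matrix $\Omega$. Both $\tilde z^{(T-1)}$ and $X_\parallel\Omega$ have entries $\tO(\zeta)$. By \eqref{series},
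\[\nr{\Rem(\tilde z^{(T-1)})-\Rem(X_\parallel\Omega)}\lesssim a^2d^{-1/2}.\]
By \eqref{sigma} and \eqref{prop}, applying $P$ to this difference gives entries $\tO(\lambda a^2\sqrt{D/d})=\tO(\lambda a^2)$.

It remains to bound $P\,\Rem(X_\parallel\Omega)$. Let $f\in\Real^n$ be a function of $X_\parallel$ with $\|f\|_\infty\le1$. Given $X_\parallel$, the vector $X_\perp^\top f$ is a centered Gaussian with covariance $\|Hf\|^2I$. Its norm is at most $2\sqrt{nd}$ with probability $1-e^{-c'd}$. On this event,
\[\|\tK f\|_\infty\le d^{-1}\big(\|X_\parallel X_\parallel^\top f\|_\infty+\|X_\perp X_\perp^\top f\|_\infty\big)\lesssim n/d+\sqrt n\lesssim\lambda .\]
By a union bound, $\|Pf\|_\infty\lesssim\lambda\|f\|_\infty$ holds simultaneously for all $f$ whose $i$th entry is a given monomial of degree at most $\log n$ in $\tilde x_i^\parallel$. Expand $\Rem(X_\parallel\Omega)$ into these monomials by \eqref{series}. After applying $P$, the terms of degree $j\le\log n$ contribute $\tO(\lambda)\{a(\log n)^C\}^j$, and the sum over $j\ge2$ is $\tO(\lambda a^2)$. Since $a\le\delta$, the terms of higher degree total less than $a^2/n$ before $P$ is applied, and \eqref{prop} handles them. This proves \eqref{star}, and hence \eqref{sup}.

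\emph{Step 3: part (a).} We check the hypotheses of Theorem~\ref{slow}. Condition (i) was shown in Step 1. By \eqref{B}, $1-\lambda_2/\lambda\ge(1-\beta_2/\beta_1)/2$, so $(\lambda_2/\lambda)^T\le n^{-c'}$. By \eqref{vec}, $|v_l(i)|\lesssim n^{-1/2}$ for $l<k$, and the terms with $l\ge k$ are negligible. This gives (iii).

By \eqref{B} and the Davis--Kahan theorem, $\|e_1-e\|\lesssim d^{-1/4}$ for a suitable sign of $e_1$. Thus
\[\sqrt{n\nu_1}\,v_1(i)=\Delta\langle\mu_{a(i)},e\rangle+\langle\varepsilon_i,e\rangle+\tO(d^{-1/4}).\]
The noise terms are $O(\sqrt{\log n})=o(\Delta)$ and $\nu_1\asymp\Delta^2$, so $\sqrt n|v_1(i)|\asymp1$. The two most extreme of $n/k$ independent standard Gaussians, on either side, have a continuous joint limit law after centering and multiplication by $\sqrt{\log n}$. Different classes are independent. So among the numbers $\langle x_i,e\rangle$ of each sign, the two closest to zero differ by at least $1/\log n$ w.h.p. This gives (ii), and Theorem~\ref{slow} applies.

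\emph{Step 4: part (b).} Now \eqref{B} gives $(\lambda_l/\lambda)^T\to1$ for $l<k$. By \eqref{vec}, each of the orthonormal vectors $v_1,\dots,v_{k-1}$ is entrywise within $o(n^{-1/2})$ of a centered vector that is constant on classes. Such vectors form a space of dimension $k-1$. Expanding $P^T\Xi_j$ in eigenvectors, we conclude that $\sg(T)\le C\lambda^T/\sqrt n$ and that \eqref{clt} holds with $\lambda$ in place of $\Lambda/r$. As in the proof of Theorem~\ref{shapes}, with probability $\tau(1/k,\dots,1/k)-o(1)$ the classes are committed to distinct labels at time $T$.

Whenever this is so, the next centroids are within $O(n^{-2})$ of the class means $\bar x_a$, after centering and scaling. For $i$ in class $a$ and $b\ne a$,
\[\|x_i-\bar x_b\|^2-\|x_i-\bar x_a\|^2=\|\bar x_a-\bar x_b\|^2+2\langle x_i-\bar x_a,\bar x_a-\bar x_b\rangle\ge c'\Delta^2,\]
because the inner product is $O(\Delta\sqrt{\log n}+d/\sqrt n)$. In our scaling this margin is of order $1/D$, while $p_m\ge c'D^2$. By \eqref{hard}, all points stay committed.
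\end{proof}

\begin{thebibliography}{99}
\bibitem[Baesens(1991)]{baesens} C.~Baesens. Slow sweep through a period-doubling cascade: delayed bifurcations and renormalisation. \emph{Physica D}, 53, 1991.
\bibitem[Becchetti et~al.(2017)]{becchetti} L.~Becchetti, A.~Clementi, E.~Natale, F.~Pasquale, and L.~Trevisan. Find your place: simple distributed algorithms for community detection. \emph{SODA}, 2017.
\bibitem[Bonnaire et~al.(2020)]{bonnaire} T.~Bonnaire, A.~Decelle, and N.~Aghanim. Cascade of phase transitions for multi-scale clustering. arXiv:2010.07955, 2020.
\bibitem[Dhillon et~al.(2004)]{dhillon} I.~S. Dhillon, Y.~Guan, and B.~Kulis. Kernel $k$-means, spectral clustering and normalized cuts. \emph{KDD}, 2004.
\bibitem[Felix Arredondo et~al.(2026)]{felix} F.~Felix Arredondo, M.~A. Ucan Puc, and C.~Astengo Nouguez. K-means as the zero-temperature limit of normalized RBF assignments: rates, trajectories, and exact recovery with entmax. arXiv:2603.04625, 2026.
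\bibitem[Hairer et~al.(2023)]{hairer} M.~Hairer, K.~L\^e, and T.~Rosati. The Allen--Cahn equation with generic initial datum. \emph{Probability Theory and Related Fields}, 186, 2023.
\bibitem[Jin et~al.(2016)]{jin} C.~Jin, Y.~Zhang, S.~Balakrishnan, M.~J. Wainwright, and M.~I. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. \emph{NeurIPS}, 2016.
\bibitem[Landa et~al.(2021)]{landa} B.~Landa, R.~R. Coifman, and Y.~Kluger. Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. \emph{SIAM Journal on Mathematics of Data Science}, 3, 2021.
\bibitem[Lederman et~al.(2026)]{lederman} R.~R. Lederman, D.~Silva-S\'anchez, Z.~Chen, G.~Mordant, A.~Balanov, and T.~Bendory. The catastrophic failure of the $k$-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.
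\bibitem[Lin and Cohen(2010)]{lin} F.~Lin and W.~W. Cohen. Power iteration clustering. \emph{ICML}, 2010.
\bibitem[Lov\'asz and Vempala(2007)]{lovasz} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.
\bibitem[Neishtadt(1987)]{neishtadt} A.~I. Neishtadt. Persistence of stability loss for dynamical bifurcations I. \emph{Differential Equations}, 23, 1987.
\bibitem[Paul et~al.(2020)]{paul} D.~Paul, S.~Chakraborty, S.~Das, and J.~Xu. Kernel $k$-means, by all means: algorithms and strong consistency. arXiv:2011.06461, 2020.
\bibitem[Rose et~al.(1990)]{rose} K.~Rose, E.~Gurewitz, and G.~C. Fox. Statistical mechanics and phase transitions in clustering. \emph{Physical Review Letters}, 65, 1990.
\bibitem[Wu and Zhou(2021)]{wu} Y.~Wu and H.~H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. \emph{Mathematical Statistics and Learning}, 4, 2021.
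\bibitem[Xu and Lange(2019)]{xu} J.~Xu and K.~Lange. Power $k$-means clustering. \emph{ICML}, 2019.
\bibitem[Yu et~al.(2004)]{yu} J.~Yu, Q.~Cheng, and H.~Huang. Analysis of the weighting exponent in the FCM. \emph{IEEE Transactions on Systems, Man, and Cybernetics, Part B}, 34, 2004.
\end{thebibliography}
\end{document}
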